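# An almost free lunch for security and utility in federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning can protect its upload with noise, which damages the aggregated model, or with masks that cancel across clients, which requires coordination. The no free lunch theorem of Zhang, Gu, Fan, Chen and Yang bounds the privacy gained by a mechanism-dependent multiple of the utility lost. We ask how large this multiple must be when the clients act independently.

For $K\ge2$ clients with Gaussian local models of signal norm $r$, we a) construct an instance and a local mechanism that make an exposed secret *perfectly private* while changing the law of the aggregate by only $K^{-\Omega(r^2)}$ in total variation, and b) show that no protocol, even a coordinated one, improves the order of this exponent. The dimension can be $O(r^2)$, so the multiple is exponential in the size of the model. We also prove a no free lunch inequality whose coefficient depends on neither the mechanism nor the dimension. Its exponent is optimal up to a factor $O(\log^3 r)$.

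## 1 Introduction

In federated learning, $K$ clients upload local models and a server averages them. The server needs only the average, but it sees every upload, and an upload can reveal the data behind it [4]. Zhang et al. [1] formalized this conflict in a *no free lunch* (NFL) theorem,

$$C_1\le \epsilon_p+C_2\,\epsilon_u. \tag{1}$$

Here $C_1$ and $\epsilon_p$ are the privacy leakage before and after protection, and $\epsilon_u$ is the utility loss.

The coefficient $C_2$ depends on the mechanism. It is proportional to the ratio $\gamma$ between the total variation distortion of one upload and that of the aggregate. The examples of [1] include two extremes: Gaussian noise has $\gamma\le150$, while secret sharing leaves the aggregate unchanged and has $\gamma=\infty$. One might therefore expect that escaping the trade-off requires coordination, and that Eq. (1) holds with a moderate universal coefficient for independent clients.

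This article determines how far such an improvement can go. We use Gaussian local models in $\mathbb R^n$, as [1] does for Randomization and Sparsity. The noise is normalized to unit variance, and the data-dependent mean has norm at most $r$. The results are as follows.

- First, we give an **almost free lunch** (Theorem 4.1). On a suitable instance, each unprotected upload reveals the client's entire data. A mechanism without keys or communication makes the upload *exactly independent* of a secret bit of that data. Every utility with values in $[0,1]$ changes by at most $K^{-cr^2}$, on every collection of data sets, already for two clients. Hence $C_2$ can be forced up to $K^{\Omega(n)}$.

- Second, we prove **converse bounds**. Perfect privacy for an exposed secret costs at least $K^{-O(r^2)}$ under any protocol (Theorem 4.3). For local mechanisms, even a small constant reduction of the leakage costs $K^{-O(r^2\log^3r)}$ (Theorem 4.4). Both bounds hold for every instance in every dimension.

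- Third, we find a **sharp threshold** for random coded instances with a weak signal in each coordinate (Theorem 4.6). When the entropy of the data exceeds $r^2/(2K)$, independent clients obtain perfect privacy at exponentially small cost. Below this value, no protocol obtains it at small cost.

Sect. 2 reviews earlier work and Sect. 3 fixes the model. Sect. 4 states the results and the mechanism, Sect. 5 compares it with other mechanisms, and Sect. 6 concludes. The proofs are in the appendices.

## 2 Related Literature

### 2.1 Privacy Measurement

We use the **Bayesian privacy leakage** of [1]. Our mechanism achieves **perfect privacy** in the sense of [5, 6], that is, independence between the release and a sensitive attribute. Those works consider a single release and ask how much useful information it can retain. Here we require that the whole law of a sum of releases be nearly preserved.

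### 2.2 Protection Mechanisms in Federated Learning

- **Secure aggregation** hides the individual uploads by correlated masks [7] or by an anonymous channel [8]. We use neither.
- **Randomization** needs no coordination, and averaging attenuates the added noise [9]. However, Gaussian noise of constant relative variance moves the aggregate by total variation $1-o(1)$ in high dimension.

Our construction combines three classical ideas: coset coding for the wiretap channel [10], channel resolvability [11, 12] (see [13] for linear codes), and the symmetrization of a channel by a decoy codeword [14]. The additional step is an exact splitting of the Gaussian noise. It lets a decoy symmetrize each upload while staying invisible in a sum of two.

### 2.3 Privacy-Utility Trade-Off

Eq. (1) was extended to include efficiency in [2]. In [3], distortion is offset by variance reduction for a sum-of-squares loss. We know of no earlier result that determines the cost of perfect privacy over all local mechanisms.

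The ratio $\gamma$ is related to Cramér's theorem that independent summands of a Gaussian are Gaussian. Bobkov, Chistyakov and Götze [15] showed that this theorem is unstable in total variation, even for identical summands on the line. Thus $\gamma$ alone is already known to be unbounded. Such instability need not give any privacy, and Theorem 4.4 shows that for bounded $r$ it gives none in the limit.

Our converse uses polynomial attackers. Fu, Jones, Sohn and Wein [16, App. E.3] show that degree proportional to the signal energy suffices to match the Bayes error of a signal weakened by a constant factor. Lemma C.1 removes the weakening, which matters near a sharp threshold, at the price of a factor $\log^2r$ in the degree.

## 3 General Setup and Framework

### 3.1 Notations

Logarithms are natural unless a base is shown. The letters $G,G_k$ denote standard Gaussian vectors, independent of everything else. TV and JS are the total variation distance and the Jensen–Shannon divergence. For a binary vector $v$, $|v|$ is its weight.

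| Notation | Meaning |
|---|---|
| $D_k,\ S_k$ | data and secret of client $k$ |
| $W_k^{\mathcal O},\ W_k^{\mathcal S}$ | unprotected and protected upload |
| $W_a^{\mathcal O},\ W_a^{\mathcal S}$ | unprotected and protected aggregate |
| $C_1,\ \epsilon_p$ | leakage before and after protection |
| $\epsilon_u$ | worst-case utility loss |

### 3.2 General Setup

**Definition 3.1 (Instance).** An instance of radius $r$ consists of a finite set $\mathcal D$ with a prior of full support, a map $s:\mathcal D\to\{\pm1\}$ of mean zero, and a map $\mu:\mathcal D\to\mathbb R^n$ with $\|\mu(d)\|\le r$. The data $D_1,\dots,D_K$ are independent draws from the prior, where $K\ge2$, and

$$S_k=s(D_k),\qquad W_k^{\mathcal O}=\mu(D_k)+G_k,\qquad W_a^{\mathcal O}=\frac1K\sum_kW_k^{\mathcal O}.$$

**Definition 3.2 (Mechanisms and protocols).** A *local mechanism* is a family $(M_d)_{d\in\mathcal D}$ of laws on $\mathbb R^n$. Each client independently uploads $W_k^{\mathcal S}\sim M_{D_k}$, and $W_a^{\mathcal S}$ is the average.

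A *protocol* is any randomized map from $(D_1,\dots,D_K)$ to a view of the server, from which the server computes $W_a^{\mathcal S}$. It is *perfectly private* if each $S_k$ is independent of the pair (view, data of the other clients).

### 3.3 Bayesian Privacy Leakage

The server knows the instance and the mechanism. Its *Bayesian inference attack* outputs the value of largest posterior probability [1, Def. 3.1]. The leakage of [1, Def. 3.2] is the square root of the JS divergence between the prior and the averaged posterior. We apply it to the private variable $S_k$ and average over the upload given the actual secret. (Averaging unconditionally would always return the prior.)

For an upload $W$, put $f(W)=\mathbb E[S\mid W]$ and

$$\alpha=\mathbb E f(W)^2=1-\min_g\mathbb E\,(g(W)-S)^2.$$

Since $\mathbb E[f(W)\mid S=\pm1]=\mathbb E[f(W)(1\pm S)]=\pm\alpha$, the averaged posterior gives mass $(1+\alpha)/2$ to the actual secret.

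**Definition 3.3 (Leakage).** Let $\alpha^{\mathcal O}$ and $\alpha^{\mathcal S}$ be the values of $\alpha$ for $W_k^{\mathcal O}$ and $W_k^{\mathcal S}$. Then

$$C_1=\Lambda(\alpha^{\mathcal O}),\qquad \epsilon_p=\Lambda(\alpha^{\mathcal S}),\qquad \Lambda(t)=\sqrt{\mathrm{JS}\big(\mathrm{Ber}(\tfrac{1+t}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)}.$$

The function $\Lambda$ increases continuously from $0$ to $\Lambda(1)=0.46\ldots$. A local mechanism has $\epsilon_p=0$ exactly when it is a perfectly private protocol.

### 3.4 Utility Loss

**Definition 3.4 (Utility loss).** Let $P^{\mathcal O}_{a|\mathbf d}$ and $P^{\mathcal S}_{a|\mathbf d}$ be the laws of the two aggregates given the data $\mathbf d\in\mathcal D^K$. Then

$$\epsilon_u=\max_{\mathbf d}\ \mathrm{TV}\big(P^{\mathcal O}_{a|\mathbf d},P^{\mathcal S}_{a|\mathbf d}\big).$$

**Remark:** This is the largest loss over all data and all utility functions with values in $[0,1]$. Total variation is also how [1, Lemma C.3] bounds utility loss. Conditioning on $\mathbf d$ rules out the trivial mechanism that replaces the data by a fresh sample.

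## 4 The Privacy-Utility Trade-Off for Local Mechanisms

### 4.1 Theoretical Analysis

The central result is the following example.

**Theorem 4.1 (Almost free lunch).** There are absolute constants $c,r_0>0$ with the following property. For all $r\ge r_0$ and $n\ge r^2/c$, there are an instance of radius $r$ in $\mathbb R^n$ and a local mechanism, neither depending on $K$, such that:

1. the Bayesian inference attack recovers $D_k$ from $W_k^{\mathcal O}$ with probability at least $1-e^{-cr^2}$;
2. $W_k^{\mathcal S}$ is independent of $S_k$, so $\epsilon_p=0$;
3. $\epsilon_u\le K^{-cr^2}$ for every $K\ge2$.

**Remark:**

(1) *Longer secrets.* Take the product of $B\le r^2/r_0^2$ copies of radius $r/\sqrt B$. The upload is then independent of all $B$ secret bits jointly, and $\epsilon_u\le BK^{-cr^2/B}$. In particular, $\Omega(n/\log n)$ bits can be hidden at cost $1/n$. In that case the blocks have length $O(\log n)$, so the attack on the unprotected upload runs in polynomial time.

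(2) *Post-processing.* Our mechanism reads the client's data. It can also be put in the form $M(W_k^{\mathcal O})$ used in [1]. This keeps $\epsilon_p=0$ and adds at most $Ke^{-cr^2}$ to $\epsilon_u$ (Appendix A.3).

The coefficient $C_2$ of [1] also grows with $\xi$, the largest absolute log-ratio of posterior to prior of the private variable. The example survives when $\xi$ is bounded.

**Corollary 4.2.** For all large $n$ there are an instance in $\mathbb R^n$ and a local mechanism such that, for all $K\ge2$,

$$\xi\le\log2,\qquad C_1\ge0.08,\qquad \epsilon_p=0,\qquad \epsilon_u\le K^{-\Omega(n)}.$$

Hence Eq. (1) requires $C_2\ge K^{\Omega(n)}$, whichever utility with values in $[0,1]$ is used.

The next two theorems show that the example cannot be made much cheaper.

**Theorem 4.3 (NFL for perfect privacy).** On every instance of radius $r$, every perfectly private protocol satisfies

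$$\epsilon_u\ge\tfrac12\big(\alpha^{\mathcal O}e^{-2r^2}\big)^{3\log_2K}.$$

**Theorem 4.4 (NFL with a universal coefficient).** There is an absolute constant $C\ge1$ such that the following holds. Let $r\ge2$, $0<\eta<1$ and $k=\lceil Cr^2(\log r+1/\eta)^2\rceil$. On every instance of radius $r$, every local mechanism satisfies

$$C_1\le\epsilon_p+\eta+(Kk)^{44k}\,\epsilon_u. \tag{2}$$

**Remark:**

(1) For fixed $\eta\le0.4$ and large $r$, Theorems 4.1 and 4.4 place the best coefficient in Eq. (2) between $K^{\Omega(r^2)}$ and $K^{O(r^2\log^3r)}$.

(2) Theorem 4.4 needs the clients to use the same mechanism. If two clients use noise variances $2$ and $0$, the first gains privacy and the law of the aggregate is unchanged.

### 4.2 Privacy-Preserving Optimization

The design problem of [1, Sect. 4.2] minimizes $\epsilon_u$ under a leakage budget. For budget zero, Theorems 4.1 and 4.3 determine the order of its best possible exponent.

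**Corollary 4.5.** Let $r$ be large and $n\ge r^2/c$. Let $\epsilon_u^*$ be the infimum of $\epsilon_u$ over instances of radius $r$ in $\mathbb R^n$ with $\alpha^{\mathcal O}\ge1/2$, and over local mechanisms with $\epsilon_p=0$. Then, for every $K\ge2$,

$$K^{-9r^2-4}\le\epsilon_u^*\le K^{-cr^2}.$$

The same bounds hold if all perfectly private protocols are allowed.

### 4.3 Application: The Coded Mask Mechanism

Fix $a>0$ with $a^2\le1/8$ and a matrix $A\in\mathbb F_2^{m\times b}$. The *coded instance* has the uniform prior on $\mathcal D=\mathbb F_2^b$, and

$$s(d)=(-1)^{d_1},\qquad \mu(d)_i=a(-1)^{(Ad)_i}\quad(1\le i\le m).$$

Its radius satisfies $r^2=a^2m$.

Let $\varphi_\pm$ be the density of $\mathcal N(\pm1,4)$. Put $\kappa=\int\min(\varphi_+,\varphi_-)=0.617\ldots$ and

$$\nu_1=\kappa^{-1}\min(\varphi_+,\varphi_-),\qquad \nu_0=2\varphi_+-\nu_1.$$

Since $\kappa\ge1/2$, both are probability densities. Their average is $\varphi_+$. The density $\nu_1$ is even, so $\nu_0$ has mean $2$. A client with data $d$ proceeds as follows.

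① Draw $H$ uniformly from $\{h\in\mathbb F_2^b:h_1=1\}$ and form the mask $Z=AH$.

② Given $Z$, draw $Y_i\sim\nu_{Z_i}$ independently for $1\le i\le m$.

③ Upload the vector with coordinates $a(-1)^{(Ad)_i}Y_i+\sqrt{1-4a^2}\,G_i$.

Coordinates with $Z_i=1$ carry no information about $d$, as in a Sparsity mechanism. A uniformly random mask would reproduce the unprotected upload exactly. The coded mask always erases the secret, and the noise of one other client can suffice to make it look uniform.

**Theorem 4.6 (Threshold).** Fix $K\ge2$ and $\beta\in(0,1)$ with $\beta\ne1/K$, and then fix a sufficiently small $a>0$. Let $A$ be uniformly random with $b=\lceil\beta r^2/(2\log2)\rceil$ columns. With probability $1-e^{-\Omega(m)}$, the unprotected upload reveals $D_k$ with error $e^{-\Omega(m)}$, and:

- if $\beta>1/K$, the coded mask mechanism has $\epsilon_p=0$ and $\epsilon_u\le e^{-\Omega(m)}$;
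- if $\beta<1/K$, every perfectly private protocol has $\epsilon_u\ge\frac12-e^{-\Omega(m)}$.

## 5 Discussion

The table compares mechanisms on the instance of Theorem 4.1 as $r\to\infty$.

| Mechanism | Coordination | Outcome |
|---|---|---|
| Gaussian noise of variance $\le1/4$ | none | all data recovered (Appendix A.3) |
| Gaussian noise of variance $\ge1/4$ | none | $\epsilon_u\to1$ |
| Secret sharing | correlated masks | $\epsilon_u=0$, privacy not perfect (Theorem 4.3) |
| Coded mask | none | $\epsilon_p=0$ and $\epsilon_u\le K^{-cr^2}$ |

The second row holds because the norm of the centered aggregate reveals the change in variance.

Two limits should be kept in mind. First, the instances are built from codes, and we make no claim about the gradients of a particular network. Second, the secret must be a proper part of the data. If an upload were independent of all of $D_k$, the aggregate could not follow $\mu(D_k)$.

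## 6 Conclusion

For Gaussian local models, the cheapest possible perfect privacy costs $K^{-\Theta(r^2)}$, and independent clients attain this order of the exponent. A mechanism-independent no free lunch inequality does hold, but its coefficient is necessarily exponential in the signal energy.

We have not determined the constant in the exponent, or whether the factor $\log^3r$ is needed for partial privacy. It also remains open whether $\Omega(n)$ bits can be hidden at cost $e^{-\Omega(n)}$.

# Appendix

## A Proofs for the Coded Mask Mechanism

### A.1 Privacy, and a reduction to one client

**Lemma A.1.** For every $A$, the protected upload is independent of the secret.

*Proof.* Condition on $H=h$. The signs $(-1)^{(Ad)_i}$ and $(-1)^{(A(d+h))_i}$ differ only where $(Ah)_i=1$. At these coordinates $Y_i$ is symmetric. So the data $d$ and $d+h$ give the same law of the upload. Since $h_1=1$, the map $d\mapsto d+h$ is a bijection between the two classes of the secret. The prior is uniform and $H$ is independent of the data, so the claim follows. ∎

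Put $\sigma_K^2=K(1-4a^2)$. Let $V_K$ be the channel that maps $z\in\mathbb F_2$ to the scalar $O=aY+\sigma_KG$, where $Y\sim\nu_z$. Write $V_K^m(Z)$ for the output law of $m$ independent uses on input $Z$. With $U$ uniform on $\mathbb F_2^m$, define

$$\delta_K=\mathrm{TV}\big(V_K^m(AH),V_K^m(U)\big).$$

Adding noise cannot increase total variation, so $\delta_K$ is nonincreasing in $K$.

**Lemma A.2.** The coded mask mechanism has $\epsilon_u\le K\delta_K$.

*Proof.* Fix the data, let $x_k=\mu(d_k)/a\in\{\pm1\}^m$, and write $\odot$ for the coordinatewise product. The sum of the uploads has the law of $\sum_k x_k\odot aY^{(k)}+\sigma_KG$.

Replace the masks by uniform ones, one client at a time. Since $x_k\odot G$ has the law of $G$, both before and after step $k$ the sum can be written as

$$x_k\odot\big(aY^{(k)}+\sigma_KG\big)+\sum_{j\ne k}x_j\odot aY^{(j)}.$$

The two terms are independent, and step $k$ affects only the first. So the step changes the law by at most $\delta_K$. After $K$ steps all $Y^{(k)}_i$ are independent $\mathcal N(1,4)$ variables. The sum then has the unprotected law $\mathcal N(\sum_k\mu(d_k),KI)$. ∎

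### A.2 Bounds on $\delta_K$

The first lemma is the standard pair of resolvability and coding bounds [11, 12]. We include the proof because linear codes give only pairwise independence.

**Lemma A.3.** Let $V$ be a binary-input channel with positive output densities and mutual information $I$ under the uniform input. Fix $R>0$, let $b=\lceil Rm/\log2\rceil$, and let $A$ be uniform. Each of the following holds with probability $1-e^{-\Omega(m)}$.

1. If $R>I$, then $\mathrm{TV}(V^m(AH),V^m(U))\le e^{-\Omega(m)}$.
2. If $R<I$ and $V$ is $z\mapsto a(-1)^z+\sqrt v\,G$, then maximum likelihood recovers a uniform $D$ from the output on $AD$ with error $e^{-\Omega(m)}$.

*Proof.* Let $\rho(z,y)$ be the density of $V^m(z)$ relative to $V^m(U)$. Then $\mathbb E\rho(U,y)=1$ for every $y$. Put $T=e^{m(R+I)/2}$.

Under the joint law $\mathbb P$ of $U$ and its output, $\log\rho$ is a sum of $m$ i.i.d. terms of mean $I$. Each one-letter ratio is at most $2$ and its reciprocal has mean $1$. So Chernoff's bound applies to both tails. It gives $\mathbb P(\rho>T)\le e^{-\Omega(m)}$ if $R>I$, and $\mathbb P(\rho\le T)\le e^{-\Omega(m)}$ if $R<I$.

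(1) The $J=2^{b-1}$ vectors $Ah$ with $h_1=1$ are uniform and pairwise independent. The distance equals

$$\tfrac12\,\mathbb E_{y\sim V^m(U)}\Big|J^{-1}\sum_h\rho(Ah,y)-1\Big|.$$

Split $\rho=\rho\mathbf 1_{\rho\le T}+\rho\mathbf 1_{\rho>T}$. For each $y$, the average of the first part has variance at most $T/J$ over $A$. The centered second part has expected absolute value at most $2\mathbb P(\rho>T)$. So the expected distance is at most $\frac12\sqrt{T/J}+\mathbb P(\rho>T)\le e^{-\Omega(m)}$.

(2) Add one known uniform vector to all codewords. By sign symmetry this does not change the optimal error, and the codewords become uniform and pairwise independent. Decode to the unique message with $\rho>T$, if there is one. By Markov's inequality each wrong message passes this test with probability at most $1/T$. The expected error is therefore at most $\mathbb P(\rho\le T)+2^b/T\le e^{-\Omega(m)}$.

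In both cases, Markov's inequality over $A$ finishes the proof. ∎

**Lemma A.4.** Fix $K$ and $v$, and let $a\to0$. The mutual information of $V_K$ is $(1+o(1))\,a^2/(2K)$. That of $z\mapsto a(-1)^z+\sqrt v\,G$ is $(1+o(1))\,a^2/(2v)$.

*Proof.* For a fixed real variable $X$ of finite variance, $I(X;\sqrt tX+G)=\frac t2\operatorname{Var}X+o(t)$ as $t\to0$ [17, Lemma 1]. This gives the second claim. For the first, let $Z$ be a uniform bit and put $t=a^2/\sigma_K^2$. Since $Z\to Y\to O$ is a Markov chain,

$$I(Z;O)=I(Y;O)-I(Y;O\mid Z)=\tfrac t2\operatorname{Var}\big(\mathbb E[Y\mid Z]\big)+o(t).$$

The conditional mean is uniform on $\{0,2\}$, so its variance is $1$. ∎

**Lemma A.5.** Let $A'$ be $A$ without its first column. Suppose that every nonzero $w$ with $w^{\mathsf T}A'=0$ has weight at least $\theta m$. Then $\delta_K^2\le2^mK^{-\theta m}$.

*Proof.* For one use of $V_K$ on a uniform bit $Z$, put $g(O)=\mathbb E[(-1)^Z\mid O]$ and $\psi(Y)=\mathbb E[(-1)^Z\mid Y]$. Then $g(O)=\mathbb E[\psi(Y)\mid O]$, where $\psi$ is centered and $|\psi|\le1$.

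The pair $(Y,O)$ is Gaussian, with squared correlation $4a^2/(4a^2+\sigma_K^2)\le1/K$. By Gebelein's inequality [18], conditioning on $O$ shrinks the $L^2$ norm of a centered function of $Y$ by at least the factor given by the correlation. Hence $\mathbb Eg(O)^2\le1/K$.

The density of $V_K^m(AH)$ relative to $V_K^m(U)$ is

$$\mathbb E_H\prod_i\big(1+(-1)^{(AH)_i}g(y_i)\big)=\sum_{w:\ w^{\mathsf T}A'=0}\pm\prod_{i:\,w_i=1}g(y_i).$$

These products are orthogonal under $V_K^m(U)$, and the term $w=0$ equals $1$. By Cauchy–Schwarz,

$$4\delta_K^2\le\sum_{w\ne0,\ w^{\mathsf T}A'=0}K^{-|w|}\le2^mK^{-\theta m}.\qquad∎$$

### A.3 Analysis of Theorem 4.1

*Proof of Theorem 4.1.* Put $R=3a^2/8$. Since $1/4<3/8<2/5$, Lemma A.4 gives an absolute constant $a$ such that $R$ lies above the mutual information of $V_2$ and below that of the Gaussian channel with $v=5/4$.

Let $m=\lfloor r^2/a^2\rfloor$, and take $b$ and $A$ as in Lemma A.3. Choose $\theta\in(0,1/2)$ with binary entropy at most $R/2$. There are at most $e^{mR/2}$ vectors of weight below $\theta m$. Each nonzero one satisfies $w^{\mathsf T}A'=0$ with probability $2^{1-b}\le2e^{-mR}$.

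Hence there is an absolute $c_1>0$ such that, for large $m$, some $A$ has all three of the following properties:

- the decoding error is at most $e^{-c_1m}$ at noise variance $5/4$, and hence at every smaller variance;
- $\delta_2\le e^{-c_1m}$;
- the hypothesis of Lemma A.5 holds.

Use this coded instance, and fill the other $n-m$ coordinates of every upload with standard Gaussian noise. Claims 1 and 2 follow from the first property and Lemma A.1.

For claim 3, put $K_0=4^{1/\theta}$. If $K\ge K_0$, Lemma A.5 gives $\delta_K\le K^{-\theta m/4}$. If $2\le K<K_0$, then $\delta_K\le\delta_2\le K^{-c_1m/\log K_0}$. By Lemma A.2, $\epsilon_u\le K^{1-c_2m}$ for an absolute $c_2>0$. Taking $c\le a^2$ small and $r_0$ large completes the proof. ∎

*Proof of Remark (2) after Theorem 4.1.* Decode $\hat D$ from $W_k^{\mathcal O}$ by maximum likelihood and run the mechanism on $\hat D$. The small decoding error forces $A$ to be injective, so ties have probability zero. By linearity and sign symmetry, $\hat D-D$ is independent of $D$.

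Given this difference and the secret, $\hat D$ is uniform on one of the two classes. By Lemma A.1 both classes give the same law of the upload, so $\epsilon_p=0$. For any fixed data, some client decodes wrongly with probability at most $Ke^{-cr^2}$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $r^2=cn$. Claim 1 gives $\alpha^{\mathcal O}\ge1-4e^{-cr^2}$.

Append to the data an independent sign that equals $+1$ with probability $3/4$, and multiply the secret by it. The mean and the mechanism ignore this sign. The new secret is still independent of the protected upload. Its posterior probabilities lie in $[1/4,3/4]$, so $\xi\le\log2$. Its conditional mean is halved, so $C_1\to\Lambda(1/4)=0.089\ldots$ as $n\to\infty$. ∎

## B Proofs for Arbitrary Protocols

Let $X=\mu(D)$ and $S=s(D)$. Let $t(v)$ be the total variation distance between the laws of $X+\sqrt v\,G$ given $S=+1$ and given $S=-1$.

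**Lemma B.1.** Every perfectly private protocol satisfies $t(K)\le2\epsilon_u$.

*Proof.* Fix $d_2,\dots,d_K$. The law of $KW_a^{\mathcal S}-\sum_{k\ge2}\mu(d_k)$ is the same for both values of $S_1$. By convexity of total variation, it is within $\epsilon_u$ of each of the two laws that define $t(K)$. ∎

*Proof of Theorem 4.3.* We use complex interpolation, a standard way of undoing noise (see, e.g., [19]). Choose $\psi:\mathbb R^n\to\{\pm1\}$ with $\mathbb E[S\psi(X+G)]=t(1)$, and define the entire function

$$F(z)=\mathbb E\Big[S\,\psi(G)\exp\big(z\langle X,G\rangle-z^2\|X\|^2/2\big)\Big].$$

Gaussian integration gives $|F(z)|\le e^{r^2(\operatorname{Im}z)^2/2}$. For real $z$ we have $F(z)=\mathbb E[S\psi(zX+G)]$, so $F(1)=t(1)$. If $z$ is real and $|z|\le K^{-1/2}$, then $zX+G$ can be simulated from $X+\sqrt KG$, so $|F(z)|\le t(K)$.

Substitute $z=(w+w^{-1})/(2\sqrt K)$. The circle $|w|=1$ maps onto this real segment, and $w_0=\sqrt K+\sqrt{K-1}$ maps to $1$. On $|w|=2w_0$ we have $|\operatorname{Im}z|\le2$. Hadamard's three-circle theorem gives

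$$t(1)\le t(K)^{\omega}e^{2r^2},\qquad \frac1\omega=\log_2(2w_0)\le3\log_2K.$$

Finally, $t(1)=\mathbb E\big|\mathbb E[S\mid X+G]\big|\ge\alpha^{\mathcal O}$. Lemma B.1 completes the proof. ∎

*Proof of Theorem 4.6.* Here $R=\beta a^2/2$. For small $a$, Lemma A.4 places $R$ on the required side of each mutual information used below.

Since $\beta<1$, Lemma A.3(2) with $v=1$ gives the recovery claim. If $\beta>1/K$, Lemma A.3(1) gives $\delta_K\le e^{-\Omega(m)}$, and Lemmas A.1 and A.2 apply. If $\beta<1/K$, Lemma A.3(2) with $v=K$ gives $t(K)\ge1-e^{-\Omega(m)}$, and Lemma B.1 applies. ∎

## C Proof of the Universal No Free Lunch Inequality

We first replace the optimal attacker by a polynomial. We then show that a mechanism with small $\epsilon_u$ cannot mislead a polynomial attacker.

Write $\|\cdot\|_x$ for the norm of $L^2(\mathcal N(x,I))$. Let $\rho_x(y)=e^{\langle x,y\rangle-\|x\|^2/2}$, so that $\mathbb E\rho_x(G)^2=e^{\|x\|^2}$. The Laplacian is $\nabla^2$. We use two standard facts about the standard Gaussian measure.

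- A polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L^q}\le(q-1)^{k/2}\|p\|_{L^2}$ for $q\ge2$ (hypercontractivity [18]).
- Polynomials are dense in the Gaussian Sobolev space $W^{1,4}$ [20, Sect. 1.5].

### C.1 One polynomial for all signals

**Lemma C.1.** There is an absolute constant $C\ge1$ such that the following holds for $r\ge2$ and $0<\eta<1$. For every smooth $f:\mathbb R^n\to[-1,1]$ with $\|\nabla f\|\le r$, there is a polynomial $p$ of degree at most $Cr^2(\log r+1/\eta)^2$ such that

$$\|p-f\|_x\le\eta\qquad\text{for all }\|x\|\le r.$$

*Proof.* We average a wave propagator, as in [21], against a window of Ingham's type [22]. Put

$$\varepsilon=\eta/62,\qquad N=\lceil(80r^2/\varepsilon)^2\rceil,\qquad B=4/\varepsilon+6(1+\log N),\qquad k_0=r^2B^2.$$

Then $k_0=O(r^2(\log r+1/\eta)^2)$. Also $B\le16\sqrt N/\varepsilon$, so $N\ge5r^2B$.

Fix $\|x\|\le r$ and let $\Omega=\{\rho_x\le e^{2N}\}$. Every function $g$ satisfies

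$$\|\mathbf 1_\Omega\, g\|_x\le e^N\|g\|_0. \tag{3}$$

**An energy estimate.** Let $f=\sum_jf_j$ be the decomposition into Hermite components of degree $j$. Then $Lf_j=jf_j$ for $L=-\nabla^2+y\cdot\nabla$. Put $u(t)=\sum_j\cos(t\sqrt j)f_j$.

Suppose first that $f$ is any polynomial, so that $\ddot u=-Lu$. Write $L=L_x+x\cdot\nabla$, where integration by parts gives $\langle L_xg,h\rangle_x=\langle\nabla g,\nabla h\rangle_x$. The energy $\mathcal E=\|\dot u\|_x^2+\|\nabla u\|_x^2$ satisfies

$$\mathcal E'=-2\langle x\cdot\nabla u,\dot u\rangle_x\le r\mathcal E,\qquad \mathcal E(0)=\|\nabla f\|_x^2.$$

Since $u$ is even in $t$, it follows that $\|u(t)-f\|_x\le|t|e^{r|t|/2}\|\nabla f\|_x$.

Now approximate the given $f$ by polynomials in $W^{1,4}$. The gradients converge in $\|\cdot\|_x$ by Cauchy–Schwarz, and the functions $u(t)-f$ converge in $\|\cdot\|_0$. By Eq. (3) we may pass to the limit on $\Omega$:

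$$\|\mathbf 1_\Omega(u(\tau/r)-f)\|_x\le|\tau|e^{|\tau|/2}\qquad(\tau\in\mathbb R). \tag{4}$$

**The window.** With $\operatorname{sinc}t=(\sin t)/t$, define the probability density

$$w(\tau)=\frac1Z\operatorname{sinc}^4(\tau/\varepsilon)\prod_{j=1}^N\operatorname{sinc}^2(e\tau/j).$$

Since $\operatorname{sinc}t\ge1-t^2/6$, the unnormalized function exceeds $1/2$ for $|\tau|\le\varepsilon/4$. Hence $Z\ge\varepsilon/4$.

Each factor with $j\le|\tau|$ is at most $e^{-2}$. So the product over $j$ is at most $e^{-2\min(\lfloor|\tau|\rfloor,N)}$. Using $\operatorname{sinc}^4t\le\min(1,t^{-4})$, we obtain

$$\int_{|\tau|\le N}w(\tau)|\tau|e^{|\tau|/2}\,d\tau\le8e^2\varepsilon\le60\varepsilon,\qquad \int_{|\tau|>N}w(\tau)\,d\tau\le11e^{-2N}. \tag{5}$$

The Fourier transform $\hat w$ is bounded by $1$. It is supported in $[-B,B]$, because $4/\varepsilon+\sum_{j\le N}2e/j\le B$. Therefore

$$p=\int w(\tau)\,u(\tau/r)\,d\tau=\sum_j\hat w(\sqrt j/r)f_j$$

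is a polynomial of degree at most $k_0$. It does not depend on $x$, and $\|p\|_0\le1$.

**The error on $\Omega$.** For $|\tau|\le N$ use Eq. (4). For $|\tau|>N$ use Eq. (3) and $\|u-f\|_0\le2$. By Eq. (5),

$$\|\mathbf 1_\Omega(p-f)\|_x\le60\varepsilon+22e^{-N}\le61\varepsilon.$$

**The error outside $\Omega$.** If $x+G\notin\Omega$, then $\langle x,G\rangle>N$. This has probability at most $e^{-N^2/(2r^2)}$. By Cauchy–Schwarz and hypercontractivity with $q=8$, the $L^4(\mathcal N(x,I))$ norm of $p-f$ is at most $1+7^{k_0/2}e^{r^2/8}\le e^{2k_0}$. Hölder's inequality and $N\ge5r^2B$ give

$$\|\mathbf 1_{\Omega^c}(p-f)\|_x\le e^{2k_0-N^2/(8r^2)}\le e^{-k_0}\le\varepsilon.$$

The two errors sum to at most $62\varepsilon=\eta$. ∎

### C.2 A dimension-free stability bound for Cramér's theorem

**Lemma C.2.** Let $K,\ell\ge2$ and $0<\tau\le1$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. vectors in $\mathbb R^n$ such that the law of $\zeta_1+\dots+\zeta_K$ is within $\tau$ of $\mathcal N(0,KI)$ in total variation. Then every polynomial $q$ of degree at most $\ell$ satisfies

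$$\mathbb E\min\{q(\zeta_1),4\}\le\mathbb Eq(G)+(K\ell)^{5\ell}(1+\|q\|_0)\sqrt\tau.$$

No moments of $\zeta_1$ are assumed.

*Proof.* Assume $q\ne0$. Put $T=K\ell$ and $\Gamma=T^{\ell/2}\|q\|_0$. Define $q_j=e^{-(j-1)\nabla^2/2}q$, where the exponential series is finite. Note that $q_1=q$.

If $q=\sum_iq^{(i)}$ is the Hermite decomposition, then $q_j(\sqrt j\,y)=\sum_ij^{i/2}q^{(i)}(y)$. Hence, for $0\le j\le T$,

$$\mathbb Eq_j(\sqrt j\,G)=\mathbb Eq(G),\qquad \mathbb Eq_j(\sqrt j\,G)^2\le\Gamma^2. \tag{6}$$

**An interpolation identity.** For $v\in\{0,1\}^T$ put $Q(v)=q_{|v|}(\sum_iv_i\zeta_i)$. For fixed $\zeta_1,\dots,\zeta_T$, this is a polynomial in $v$ of degree at most $\ell$. Indeed, each factor $|v|-1$ comes with a Laplacian, which lowers the degree by two.

By symmetrization [23], the average of $Q$ over $\{|v|=j\}$ is a polynomial in $j$ of degree at most $\ell$. Interpolate its value at $1$ from the nodes $0,K,\dots,\ell K$. The Lagrange coefficients sum to $1$, and the $i$-th has absolute value

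$$\prod_{i'\ne i}\frac{|1/K-i'|}{|i-i'|}\le\binom\ell i.$$

The polynomials of degree at most $\ell$ on $\{0,1\}^T$ form a space of dimension at most $(T+1)^\ell$ that contains the constants. By Carathéodory's theorem, on this space the average over $\{|v|=j\}$ equals a fixed convex combination of at most $(T+1)^\ell$ evaluations at points of weight $j$.

We thus obtain a deterministic set $\mathcal V$ of at most $J=(\ell+1)(T+1)^\ell$ vectors, all with weight divisible by $K$, and deterministic numbers $\omega_v$ such that

$$\frac1T\sum_{i=1}^Tq(\zeta_i)=\sum_{v\in\mathcal V}\omega_vQ(v),\qquad \sum_v\omega_v=1,\qquad \sum_v|\omega_v|\le2^\ell. \tag{7}$$

**Truncation.** For $v\in\mathcal V$, the sum $\sum_iv_i\zeta_i$ splits into at most $\ell$ groups of $K$ terms. So the law of $Q(v)$ is within $\ell\tau$ of that of $q_{|v|}(\sqrt{|v|}\,G)$.

Put $\Theta=\Gamma/\sqrt{\ell\tau}$, and let $\mathcal G$ be the event that $|Q(v)|\le\Theta$ for all $v\in\mathcal V$. By Eq. (6) and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le2J\ell\tau$.

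We compare $\mathbb E[Q(v)\mathbf 1_{\mathcal G}]$ with $\mathbb Eq(G)$ in three steps:

- replacing $Q(v)\mathbf 1_{\mathcal G}$ by $Q(v)$ clipped to $[-\Theta,\Theta]$ changes the mean by at most $\Theta\,\mathbb P(\mathcal G^c)$;
- passing to the clipped Gaussian counterpart changes it by at most $2\Theta\ell\tau$;
- removing the clipping changes it by at most $\Gamma^2/\Theta$.

The total is at most $5J\Gamma\sqrt{\ell\tau}$. By Eq. (7),

$$\begin{aligned}\mathbb E\min\{q(\zeta_1),4\}&\le\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1T\sum_iq(\zeta_i)\Big]+4\,\mathbb P(\mathcal G^c)\\&\le\mathbb Eq(G)+5\cdot2^\ell J\Gamma\sqrt{\ell\tau}+8J\ell\tau.\end{aligned}$$

Since $T\ge4$ and $\ell\ge2$, both $5\cdot2^\ell JT^{\ell/2}\sqrt\ell$ and $8J\ell$ are at most $T^{5\ell}$. ∎

### C.3 Analysis of Theorem 4.4

*Proof.* Put $\tau=(Kk)^{-44k}$, and note that $k\ge4/\eta^2$. If $\epsilon_u>\tau$, then Eq. (2) holds because $C_1<1$. So assume $\epsilon_u\le\tau$.

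Let $f(y)=\mathbb E[S\mid W^{\mathcal O}=y]$. Its gradient is $\operatorname{Cov}(S,\mu(D)\mid W^{\mathcal O}=y)$, which has norm at most $r$. Let $p$ be the polynomial of degree at most $k$ given by Lemma C.1. Since $f$ is a conditional expectation,

$$\mathbb E\big(p(W^{\mathcal O})-S\big)^2=1-\alpha^{\mathcal O}+\mathbb E\|p-f\|_{\mu(D)}^2\le1-\alpha^{\mathcal O}+\eta^2. \tag{8}$$

Fix $d\in\mathcal D$ and give this data to all $K$ clients. By Definition 3.4, independent copies of $W^{\mathcal S}-\mu(d)$, with $W^{\mathcal S}\sim M_d$, satisfy the hypothesis of Lemma C.2.

Apply that lemma with $\ell=2k$ to $q(y)=(p(\mu(d)+y)-s(d))^2$. Since $\|p-s(d)\|_{\mu(d)}\le3$, hypercontractivity gives $\|q\|_0\le9\cdot3^k$. The error term is therefore at most

$$(2Kk)^{10k}(1+9\cdot3^k)\sqrt\tau\le(Kk)^{21k}\sqrt\tau=(Kk)^{-k}\le\eta^2.$$

Let $\bar p$ be $p$ clipped to $[-1,1]$. Then $(\bar p-s)^2\le\min\{(p-s)^2,4\}$ for $s=\pm1$. Averaging over $d$ and using Eq. (8),

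$$1-\alpha^{\mathcal S}\le\mathbb E\big(\bar p(W^{\mathcal S})-S\big)^2\le1-\alpha^{\mathcal O}+2\eta^2.$$

If $\alpha^{\mathcal S}\ge\alpha^{\mathcal O}$, then $\epsilon_p\ge C_1$. Otherwise the two averaged posteriors are within $(\alpha^{\mathcal O}-\alpha^{\mathcal S})/2\le\eta^2$ in total variation. The square root of JS is a metric [24], and $\mathrm{JS}\le(\log2)\,\mathrm{TV}$ [25]. Hence $C_1\le\epsilon_p+\eta$. ∎
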